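# A Cube-Root Law for Full Aggregations with Gradient Surrogates in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial participation can be debiased by letting silent clients accumulate gradient surrogates, which they upload at occasional full aggregations. Whatever the selection strategy, each aggregation gives the server one vector: the sum of the gradients at all points broadcast during the epoch. We ask whether this sum is worth more than a single gradient. Let $f$ be $\mu$-strongly convex with $\operatorname{tr}(\nabla^2f-\mu I)\le\tau\mu$. We prove that $\widetilde\Theta(\tau^{1/3})$ aggregations are necessary and sufficient, whereas methods that aggregate the gradient at one point need $\widetilde\Theta(\tau^{1/2})$. The upper bound is dimension-free and requires neither continuity of the Hessian nor bounded heterogeneity. Both lower bounds hold for randomized methods. For Lipschitz convex functions we obtain $\widetilde{\mathcal O}(d^{1/3}\varepsilon^{-2/3})$ aggregations. This improves on the $d^{1/4}\varepsilon^{-1}$ of randomized smoothing and matches parallel algorithms that receive polynomially many separate gradients per round.

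## 1 Introduction

In federated learning, a server and $M$ clients solve

$$\min_{x\in\mathbb R^d}\Big[f(x)=\frac1M\sum_{m=1}^Mf_m(x)\Big],\tag{1}$$

where only client $m$ can evaluate stochastic gradients of $f_m$. A message from every client is often the most expensive operation available. We study how many such *full aggregations* are needed.

### 1.1 Gradient Surrogates

Our starting point is the PPBC framework [1]. During an epoch, the server broadcasts points $x^0,\dots,x^{H-1}$ and hears only from selected clients. Every client stores the part of its gradients that the server missed and uploads it at the end. The server can then recover $\sum_h\nabla f(x^h)$, up to sampling noise.

PPBC uses this sum to cancel the selection bias. Its guarantee for $L$-smooth, $\mu$-strongly convex problems needs a number of epochs at least linear in $L/\mu$. Nesterov's method [2] needs $\widetilde{\mathcal O}(\sqrt{L/\mu})$ epochs, each with a single point. This raises a question:

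*If the server chooses the trajectory well, can one sum along it be worth more than one gradient?*

For a quadratic it cannot, because an average of gradients is the gradient at the average point. Any gain must come from non-quadratic objectives.

### 1.2 Many Gradients per Round

**One Sum per Round.** For 1-Lipschitz convex functions with a minimizer in the unit ball, randomized smoothing averages gradients at perturbed points and takes $\mathcal O(d^{1/4}/\varepsilon)$ rounds [3]. Scaman et al. [4] used it in distributed optimization. Together with subgradient and cutting-plane methods [5], it gives $\widetilde{\mathcal O}(\min\{\varepsilon^{-2},d^{1/4}\varepsilon^{-1},d\})$. We know of no better bound with one sum per round.

**Separate Gradients.** Bubeck et al. [6] reached $\widetilde{\mathcal O}(d^{1/3}\varepsilon^{-2/3})$ rounds, and later work reduced the total computation [7, 8]. These algorithms build a local model from polynomially many individual gradients, which a surrogate does not provide.

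**Lower Bounds.** On the class of all smooth convex functions, polynomially many parallel queries do not help in high dimension [9, 10]. These results do not cover unrestricted queries under a global bound on the Hessian trace.

### 1.3 Use of the Hessian Spectrum

On quadratics, conjugate gradients benefit from eigenvalue decay [11]. If $\operatorname{tr}(\nabla^2f-\mu I)\le\tau\mu$, removing the $k$ largest eigenvalues leaves a condition number of at most $1+\tau/k$. This gives $\widetilde{\mathcal O}(\tau^{1/3})$ iterations.

Extensions to general convex functions through subspace search [12] or quasi-Newton updates [13] assume a Lipschitz Hessian. For matrix games, Karmarkar et al. [14] save matrix-vector products by learning directions of a fixed matrix whenever a step fails. In our setting the Hessian may change abruptly, so there is no fixed matrix to learn.

### 1.4 Our Contribution

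We show that surrogates give the conjugate-gradient rate on every strongly convex function with bounded Hessian trace. We also show that this rate is optimal and that single gradients cannot attain it. The table lists numbers of full aggregations, without logarithmic factors.

| Objective | Previous upper bound with one sum per epoch | This paper |
|---|---|---|
| Strongly convex, $\operatorname{tr}(\nabla^2f-\mu I)\le\tau\mu$ | $\tau^{1/2}$ | $\tau^{1/3}$, optimal |
| Convex, $\operatorname{tr}\nabla^2f\le1$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/3}$ |
| Convex, 1-Lipschitz | $\min\{\varepsilon^{-2},d^{1/4}\varepsilon^{-1},d\}$ | $d^{1/3}\varepsilon^{-2/3}$ |

The first two rows compare dimension-free bounds. The last two assume a minimizer in the unit ball. The last row is a polynomial improvement throughout $\varepsilon^{-1}\ll d\ll\varepsilon^{-4}$.

## 2 Setup

We use three of the assumptions of [1] and add a bound on the trace. No bound on heterogeneity is needed.

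**Assumption 2.1.** The function $f$ is $L$-smooth.

**Assumption 2.2.** The function $f$ is $\mu$-strongly convex, with minimizer $x^*$ and minimum $f^*$. The starting point has gap at most a known $\Delta$.

The Hessian of a smooth function exists almost everywhere, and all statements about it are meant in this sense.

**Assumption 2.3.** For some $\tau\ge2$, we have $\operatorname{tr}(\nabla^2f(x)-\mu I)\le\tau\mu$ on $\mathbb R^d$.

In particular, one may take $L\le(1+\tau)\mu$. For $\ell_2$-regularized binary or multiclass logistic regression with features of norm at most $a$, the trace is at most $a^2$ in every dimension.

**Assumption 2.4.** The stochastic gradients $\nabla f_m(x,\xi_m)$ are unbiased, have variance at most $\sigma^2$, and use independent samples.

**Epochs.** We use the surrogate update of [1] with zero momentum. Each client starts from $g_m=0$. For $h=0,\dots,H-1$, the server broadcasts $x^h$ and a strategy chooses weights $\pi^h\in\mathbb R^M$. The strategy is arbitrary: it may depend on all samples, and it may select nobody. Clients with $\pi_m^h\ne0$ send their gradients, and all clients update

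$$g_m\leftarrow g_m+\Big(\frac1M-\pi_m^h\Big)\nabla f_m(x^h,\xi_m^h).$$

The epoch ends with one full aggregation of the vectors $g_m$.

A *surrogate method* is any randomized rule for choosing the points, the epoch lengths and the output. A *one-point method* is a surrogate method that keeps $x^h$ constant within each epoch.

## 3 Algorithms and Analysis

### 3.1 Motivation

Suppose the server draws the points of an epoch independently from $\mathcal N(y,\Sigma)$ and forms

$$\widehat G(y,\Sigma)=\frac1H\Big[\sum_{h,m}\pi_m^h\nabla f_m(x^h,\xi_m^h)+\sum_mg_m-\mu\sum_h(x^h-y)\Big].$$

**Lemma 3.1.** *Suppose Assumptions 2.1–2.4 hold, and let $X\sim\mathcal N(y,\Sigma)$ with $\Sigma\succ0$. For every strategy,*

$$\mathbb E\big\|\widehat G(y,\Sigma)-\mathbb E\nabla f(X)\big\|^2\le\frac1H\Big(\mu^2\tau^2\|\Sigma\|+\frac{\sigma^2}M\Big).$$

Thus one aggregation returns the gradient of a Gaussian smoothing, with a covariance of our choice. We use the same covariance as a preconditioner.

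If a preconditioned step fails, it exposes a direction in which the variance is too large or too small. Correcting the variance in that direction lowers a free energy, and successful steps lower the same energy. All corrections can therefore be charged to the optimality gap, however often the Hessian changes. This charging argument is the main new idea.

Several ingredients are known. The energy is that of Gaussian variational approximation [15], whose covariance has been used as a preconditioner in [16]. Its trace and log-determinant part is the quasi-Newton potential of [17]. Stability of the Hessian of a Gaussian smoothing was used in [8], and learning from failed steps appears in [13, 14].

### 3.2 Fitting the Covariance

Write $\|a\|_\Gamma^2=a^\top\Gamma a$. Let $U$ have a Lipschitz gradient and satisfy

$$\Gamma^{-1}\preceq\nabla^2U\preceq\Lambda\Gamma^{-1}\tag{2}$$

for some $\Gamma\succ0$ and $\Lambda\ge2$. Define

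$$\mathcal E(y,\Sigma)=\mathbb E_{X\sim\mathcal N(y,\Sigma)}U(X)-\frac12\log\det(\Gamma^{-1}\Sigma)-\frac d2.$$

Let $\mathsf O(y,\Sigma)$ be an estimate of $\nabla_y\mathcal E(y,\Sigma)$. We call it *accurate* if its error is at most $10^{-5}/\Lambda$ in the norm $\|\cdot\|_\Gamma$. The operation $\operatorname{clip}$ moves each eigenvalue of $\Gamma^{-1/2}\Sigma\Gamma^{-1/2}$ to the nearest point of $[1/\Lambda,1]$.

**Algorithm 1** FIT$(U,\Gamma,\Lambda;\,y,\Sigma)$

1. Set $\omega=1/(12\log(400\Lambda))$.
2. Set $\Sigma\leftarrow\operatorname{clip}(\Sigma)$, $S=\Sigma^{1/2}$ and $q=S\,\mathsf O(y,\Sigma)$.
3. If $\|q\|>1/(2\Lambda)$, set $e=q/\|q\|$ and $\delta=\min\{\omega,\|q\|/125\}$. Otherwise let $e$ be a top unit eigenvector of $\Sigma$ and set $\delta=\omega$.
4. Set $q^+=S\,\mathsf O(y-\delta Se,\Sigma)$ and $u=(q-q^+)/\delta$.
5. If $\|u\|>5$, set $\Sigma\leftarrow S(I-\omega uu^\top/\|u\|^2)S$ and go to Line 2.
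6. If $\|q\|\le1/(2\Lambda)$, return $(y,\Sigma)$.
7. If $\langle u,e\rangle<1/5$, set $\Sigma\leftarrow S(I+\omega ee^\top)S$ and go to Line 2.
8. Set $y\leftarrow y-\delta Se$ and $q\leftarrow q^+$, and go to Line 3.

**Description of Algorithm 1.** Line 4 measures the curvature along a trial step. High curvature shrinks the covariance (Line 5), and low curvature expands it (Line 7). Otherwise the step is accepted (Line 8). Before returning, the algorithm also tests the longest axis of $\Sigma$.

**Analysis of Algorithm 1.** The number of calls is controlled by the decrease in energy.

**Lemma 3.2.** *Suppose (2) holds and all estimates are accurate. Then Algorithm 1 terminates, and the difference $B$ between the input and output energies is nonnegative. The algorithm makes $\mathcal O(\log\Lambda+B\log^2\Lambda)$ calls. Its output satisfies $\Sigma\preceq\Gamma$ and*

$$\|\nabla_y\mathcal E(y,\Sigma)\|_\Gamma\le\Lambda^{-1/2},\qquad\|\Sigma\|\,e^\top\mathbb E[\nabla^2U(X)]\,e\le11,\tag{3}$$

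*where $X\sim\mathcal N(y,\Sigma)$ and $e$ is a top unit eigenvector of $\Sigma$.*

The proof is in Appendix B.

### 3.3 Acceleration

After translating and rescaling, we may assume

$$\mu=1,\qquad f^*=0,\qquad f(0)\le1.\tag{4}$$

This leaves $\tau$ unchanged, and the algorithm never uses function values. One run of Algorithm 2 halves the bound on the gap.

**Algorithm 2** Gaussian Surrogate Acceleration

1. Set $K=\lceil100\tau^{1/3}\rceil$, $\lambda=K^2/1600$, $\eta=1/(2K\log K)$, $\rho^2=\eta/(1+\lambda)$ and $\Lambda=100\tau$.
2. Set $x_0=z_0=0$ and $\Sigma_0=\rho^2I$.
3. For $k=0,\dots,K-1$, perform Lines 4–8.
4. Set $w_k=z_k-x_k$, $P_k=\lambda(I+Kw_kw_k^\top)^{-1}$ and $\Gamma_k=\eta(I+P_k)^{-1}$.
5. Set $U_k(y)=\eta^{-1}\big[f(y)+\frac12\|y-x_k\|_{P_k}^2\big]$.
6. Compute $(x_{k+1},\Sigma_k')=\mathrm{FIT}(U_k,\Gamma_k,\Lambda;\,x_k,\Sigma_k)$.
7. Obtain $\Sigma_{k+1}$ by capping the eigenvalues of $\Sigma_k'$ at $\rho^2$.
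8. Set $v_k=P_k(x_k-x_{k+1})$ and $z_{k+1}=z_k-v_k/\sqrt\lambda$.
9. Return $\bar x=\frac1K\sum_{k=1}^Kx_k$.

**Description of Algorithm 2.** Each call inside FIT takes one epoch and uses

$$\mathsf O(y,\Sigma)=\eta^{-1}\big[\widehat G(y,\Sigma)+P_k(y-x_k)\big].$$

The covariance is carried from one subproblem to the next. An ordinary momentum step could raise the energy and spoil the charging argument. We instead weaken the proximal penalty in the direction of $z_k$. This is a soft version of acceleration by line search [18].

**Analysis of Algorithm 2.** Changing the proximal metric costs only $\log K$ units of energy, since $\Gamma_k-\rho^2I$ has rank at most one. The total energy spent is therefore $\mathcal O(K\log K)$.

**Theorem 3.3.** *Suppose Assumptions 2.1–2.4 hold, $0<\varepsilon\le\Delta/2$ and $\beta\in(0,1)$. Run Algorithm 2 with restarts, $\lceil\log_2(\Delta/\varepsilon)\rceil$ times in total. For every selection strategy, with probability at least $1-\beta$, it returns $\hat x$ with $f(\hat x)-f^*\le\varepsilon$ after at most*

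$$E=\mathcal O\Big(\tau^{1/3}\log^3\tau\,\log\frac\Delta\varepsilon\Big)$$

*full aggregations. It suffices to use epochs of length $H=\mathcal O\big(\frac{E\tau^4}\beta\big(1+\frac{\sigma^2}{M\mu\varepsilon}\big)\big)$.*

Regularization and smoothing extend the theorem beyond Assumptions 2.1–2.3.

**Corollary 3.4.** *Let $f$ be convex, with a minimizer within distance $R$ of the starting point, and suppose Assumption 2.4 holds. With epochs of polynomial length, accuracy $\varepsilon$ is reached with probability at least $1-\beta$ after*

*(a) $\widetilde{\mathcal O}\big((TR^2/\varepsilon)^{1/3}\big)$ full aggregations if $f$ is smooth and $\operatorname{tr}\nabla^2f\le T$;*

*(b) $\widetilde{\mathcal O}\big(d^{1/3}(GR/\varepsilon)^{2/3}\big)$ full aggregations if $f$ is $G$-Lipschitz.*

Both proofs are in Appendix C.

### 3.4 Lower Bounds

Let $M\ge2$ and $\varepsilon\le10^{-6}\Delta$. A method *succeeds* if, for every strategy and every instance satisfying Assumptions 2.1–2.4 with $\sigma=0$, it reaches accuracy $\varepsilon$ with probability at least $2/3$.

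**Theorem 3.5.** *A successful surrogate method needs $\Omega(\min\{\tau^{1/3},\sqrt{L/\mu},d\})$ full aggregations. This remains true if the server may attach arbitrary real coefficients to the points of an epoch.*

**Theorem 3.6.** *Let $L=(1+\tau)\mu$ and $d\ge\sqrt\tau$. A successful one-point method needs $\Omega(\sqrt\tau/\log^{3/2}\tau)$ full aggregations.*

Neither theorem restricts the norms of the queries or makes a linear-span assumption. The proofs are in Appendix D.

### 3.5 Discussion

Theorems 3.3 and 3.5 determine the dimension-free complexity of surrogate methods up to logarithms. Theorem 3.6 and Nesterov's method do the same for one-point methods. The gap between them is $\widetilde\Theta(\tau^{1/6})$. When $L$ is specified separately, our rate improves on acceleration if $\tau\ll(L/\mu)^{3/2}$.

The geometric epoch lengths of [1] can also be used. With parameter $p\le\beta/(EH)$, all $E$ epochs are long enough except with probability $\beta$.

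The saving concerns full aggregations. Our epochs are long, so local computation is much larger than in Nesterov's method, as is the traffic from any clients selected within an epoch. If nobody is selected, each client uploads only $E$ vectors in total. We have not optimized $H$ or run experiments. We also do not prove that Corollary 3.4(b) is optimal, and we do not treat non-convex objectives.

# Appendix

## A General Statements

**Gaussian facts.** Let $V$ have a Lipschitz gradient, and let $X\sim\mathcal N(y,\Sigma)$ with $\Sigma\succ0$. Integration by parts and the Gaussian Poincaré inequality give

$$\frac{d}{dt}\Big|_{t=0}\mathbb E_{\mathcal N(y,\Sigma+tbb^\top)}V=\frac12\mathbb E[b^\top\nabla^2V(X)b],\tag{Heat}$$

$$\mathbb E[\nabla V(X)(X-y)^\top]=\mathbb E[\nabla^2V(X)]\,\Sigma,\tag{Stein}$$

$$\mathbb E\|\nabla V(X)-\mathbb E\nabla V(X)\|^2\le\|\Sigma\|\,\mathbb E\|\nabla^2V(X)\|_F^2.\tag{Poi}$$

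For an $m\times n$ standard Gaussian matrix with $m\le n$, all $m$ singular values lie within $\sqrt m+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$ [19].

**Lemma A.1.** *Let $\Lambda\ge2$ and $\omega=1/(12\log(400\Lambda))$. Let $\|a\|\le\omega$, $|t|\le\omega$ and $\|v\|=1$. Let $P,Q$ be the laws $\mathcal N(a,I)$ and $\mathcal N(0,I+tvv^\top)$, in either order. Then every measurable $\varphi:\mathbb R^d\to[0,\Lambda]$ satisfies*

$$\mathbb E_P\varphi\le2\,\mathbb E_Q\varphi+0.01.$$

*Proof.* Put $b^2=3\log(400\Lambda)$, so that $b>4$ and $\omega=1/(4b^2)\le1/80$. Up to sign, the log-density ratio at $\xi$ is

$$\langle a,\xi\rangle-\frac{\|a\|^2}2+\frac12\log(1+t)-\frac{t}{2(1+t)}\langle v,\xi\rangle^2.$$

Consider the set where $|\langle a,\xi\rangle|\le b\|a\|$ and $|\langle v,\xi\rangle|\le b$. On it, the absolute value of this expression is at most $\omega(b+2+b^2)\le2\omega b^2=1/2<\log2$.

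Under either law, a unit projection of $\xi$ has mean of size at most $\omega$ and variance at most $1+\omega$. Hence the complement of the set has probability at most $4e^{-b^2/3}=1/(100\Lambda)$. Splitting the expectation proves the claim. ∎

**Proof of Lemma 3.1.** The weights $\pi_m^h$ cancel identically, so

$$\widehat G=\mu y+\frac1H\sum_h\Big[\frac1M\sum_m\nabla f_m(x^h,\xi_m^h)-\mu x^h\Big].$$

The summands are independent, and $\mathbb E\widehat G=\mathbb E\nabla f(X)$. The samples $\xi_m^h$ contribute variance at most $\sigma^2/M$ to each summand.

For the remaining variance, apply (Poi) to $f-\frac\mu2\|\cdot\|^2$. Its Hessian is positive semidefinite with trace at most $\tau\mu$, so its Frobenius norm is at most $\tau\mu$. ∎

## B Proofs for Algorithm 1

**Proof of Lemma 3.2.** We examine each operation and then count the calls.

*Clipping.* Write $\Sigma=\sum_it_ib_ib_i^\top$, where the vectors $\Gamma^{-1/2}b_i$ are orthonormal. By (2), $b_i^\top\nabla^2U\,b_i\in[1,\Lambda]$. By (Heat),

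$$\frac{\partial\mathcal E}{\partial t_i}=\frac12\Big(\mathbb E[b_i^\top\nabla^2U(X)b_i]-\frac1{t_i}\Big).$$

This is nonnegative for $t_i\ge1$ and nonpositive for $t_i\le1/\Lambda$. So clipping does not increase $\mathcal E$. After clipping,

$$\Gamma/\Lambda\preceq\Sigma\preceq\Gamma.\tag{5}$$

*The measurement.* At the current pair $(y,\Sigma)$, put $V(s)=U(y+Ss)$ and $\Phi(s)=\mathbb EV(s+Z)$, where $Z\sim\mathcal N(0,I)$. By (2) and (5), $0\preceq\nabla^2V\preceq\Lambda I$. Also by (5), $q$ and $q^+$ are within $10^{-5}/\Lambda$ of $\nabla\Phi(0)$ and $\nabla\Phi(-\delta e)$, respectively. Line 3 ensures $\delta\ge1/(250\Lambda)$. Therefore

$$\|u-Ae\|\le0.01,\qquad\text{where }A=\int_0^1\nabla^2\Phi(-t\delta e)\,dt\succeq0.\tag{6}$$

For a unit vector $v$ and $|t|\le\omega$, define

$$h_v(t)=\mathbb E_{\mathcal N(0,I+tvv^\top)}[v^\top\nabla^2V\,v].$$

Apply Lemma A.1 and average over the segment in (6). This gives

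$$h_v(t)\le2v^\top Av+0.01,\qquad v^\top Av\le2h_v(t)+0.01.\tag{7}$$

Moreover, (Heat) gives

$$\frac d{dt}\mathcal E\big(y,S(I+tvv^\top)S\big)=\frac12\Big(h_v(t)-\frac1{1+t}\Big).\tag{8}$$

*Line 5.* Let $v=u/\|u\|$. The Cauchy–Schwarz inequality for $A$ and (6) imply

$$v^\top Av\ge\frac{(v^\top Ae)^2}{e^\top Ae}\ge\frac{(\|u\|-0.01)^2}{\|u\|+0.01}\ge4.$$

By (7), $h_v\ge1.99$. Integrating (8) from $0$ to $-\omega$ shows that the energy falls by at least $\omega/5$.

*Line 7.* Here $e^\top Ae\le1/4$, so $h_e\le0.51$. Integrating (8) from $0$ to $\omega$ shows that the energy again falls by at least $\omega/5$.

*Line 8.* Put $\alpha=\delta/\|q\|\le1/125$. Since $q^+=q-\delta u$, $\langle u,e\rangle\ge1/5$ and $\|u\|\le5$,

$$\|q^+\|^2\le\Big(1-\frac{2\alpha}5+25\alpha^2\Big)\|q\|^2\le\Big(1-\frac\alpha5\Big)\|q\|^2.\tag{9}$$

By convexity, the energy falls by

$$\Phi(0)-\Phi(-\delta e)\ge\delta\langle\nabla\Phi(-\delta e),e\rangle\ge\delta(\|q\|-6\delta)\ge\delta^2.$$

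*Counting.* No operation increases the energy. The energy is also bounded below, since (2) gives $\mathbb EU(X)\ge\min U+\frac12\operatorname{tr}(\Gamma^{-1}\Sigma)$ and hence $\mathcal E\ge\min U$.

While the energy falls by $B$, there are at most $5B/\omega$ returns to Line 2. There are also at most $B/\omega^2$ accepted steps with $\delta=\omega$.

Every other accepted step has $\alpha=1/125$ and $1/(2\Lambda)<\|q\|<2$. By (9), $\|q\|$ does not increase between executions of Line 2, so only $\mathcal O(\log\Lambda)$ such steps follow each execution. The algorithm therefore terminates, and its number of calls is

$$\mathcal O\big(B/\omega^2+(1+B/\omega)\log\Lambda\big)=\mathcal O(\log\Lambda+B\log^2\Lambda).$$

*The output.* At Line 6 we have $\|S\nabla_y\mathcal E\|\le1/\Lambda$. Together with (5), this proves the first inequality in (3). Since Line 5 was not triggered, $e^\top Ae\le5.01$. Then (7) gives $h_e(0)\le11$, which is the second inequality. ∎

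## C Proofs for Algorithm 2

### C.1 Proof for the Strongly Convex Case

Assume (4), and suppose for now that all estimates are accurate. For $\Sigma\succeq0$, define

$$F_\Sigma(y)=\mathbb E_{\mathcal N(y,\Sigma)}f-\frac12\operatorname{tr}\Sigma.$$

The function $f-\frac12\|\cdot\|^2$ is convex with Hessian trace at most $\tau$. Jensen's inequality and (Heat) therefore give

$$f\le F_\Sigma\le F_{\Sigma'}\quad\text{for }\Sigma\preceq\Sigma',\qquad F_{\rho^2I}\le f+\frac{\tau\rho^2}2.\tag{10}$$

For positive definite matrices, let

$$D(\Sigma,\Gamma)=\frac12\big[\operatorname{tr}(\Gamma^{-1}\Sigma)-d-\log\det(\Gamma^{-1}\Sigma)\big]\ge0.$$

Since $I\preceq\nabla^2f\preceq(1+\tau)I$, the function $U_k$ satisfies (2) with $\Gamma=\Gamma_k$. Its energy is given by

$$\eta\,\mathcal E_k(y,\Sigma)=F_\Sigma(y)+\frac12\|y-x_k\|_{P_k}^2+\eta D(\Sigma,\Gamma_k).\tag{11}$$

The matrix $\Gamma_k$ has $d-1$ eigenvalues equal to $\rho^2$ and one in $[\rho^2,\eta]$. The parameters satisfy

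$$\eta\le\frac1K\le\frac1{100},\qquad1+\lambda\le\frac{K^2}{1000},\qquad\tau\rho^2\le\frac1{600},\qquad\frac{\eta(1+\lambda)}\Lambda\le\frac1{900}.\tag{12}$$

**Lemma C.1.** *Let $B_k$ be the energy decrease in the $k$-th call of FIT, and let $r_k=\|x_{k+1}-x_k\|_{P_k}$. Then*

$$\sum_{k<K}\Big(\eta B_k+\frac{r_k^2}2\Big)\le2,\qquad\max_{k\le K}\|x_k-x^*\|\le2.$$

*Proof.* Put $\Psi_k=F_{\Sigma_k}(x_k)+\eta D(\Sigma_k,\rho^2I)$. By (10), $\Psi_k\ge f(x_k)\ge0$ and $\Psi_0\le1+\tau\rho^2/2$.

We have $\Gamma_k\succeq\rho^2I$ and $\det(\Gamma_k/\rho^2)\le1+\lambda\le K^2$. Hence $D(\Sigma_k,\Gamma_k)\le D(\Sigma_k,\rho^2I)+\log K$, and

$$\eta\,\mathcal E_k(x_k,\Sigma_k)\le\Psi_k+\frac1{2K}.$$

Let $s_i$ and $t_i$ be the decreasingly ordered eigenvalues of $\Sigma_k'$ and $\Gamma_k^{-1}\Sigma_k'$. Since $\Sigma_k'\preceq\Gamma_k$ and $\Gamma_k\succeq\rho^2I$, we have $t_i\le\min\{1,s_i/\rho^2\}$. The right-hand sides are the eigenvalues of $\Sigma_{k+1}/\rho^2$. The function $t-1-\log t$ decreases on $(0,1]$, so

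$$D(\Sigma_{k+1},\rho^2I)\le D(\Sigma_k',\Gamma_k).$$

Also $\Sigma_{k+1}\preceq\Sigma_k'$. Using (10) and (11), we obtain

$$\Psi_{k+1}+\frac{r_k^2}2\le\eta\,\mathcal E_k(x_{k+1},\Sigma_k')\le\Psi_k+\frac1{2K}-\eta B_k.$$

Summation proves the first claim and shows that $\Psi_k\le2$. The second claim follows from $\frac12\|x_k-x^*\|^2\le f(x_k)\le\Psi_k$. ∎

**Lemma C.2.** *For every $k<K$,*

$$f(x_{k+1})\le\langle v_k,x_{k+1}-x^*\rangle+\frac15.$$

*Proof.* Let $s=\|\Sigma_k'\|$, let $e$ be the eigenvector in (3), and put $\Sigma''=\Sigma_k'-s\,ee^\top$. All eigenvalues of $\Gamma_k$ except the largest equal $\rho^2$, and $\Sigma_k'\preceq\Gamma_k$. Thus $0\preceq\Sigma''\preceq\rho^2I$.

Write $X=x_{k+1}+\xi+\sqrt s\,\zeta e$, with independent $\xi\sim\mathcal N(0,\Sigma'')$ and $\zeta\sim\mathcal N(0,1)$. By convexity,

$$f(X)\le f(x^*+\xi)+\langle\nabla f(X),\,x_{k+1}-x^*+\sqrt s\,\zeta e\rangle.$$

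We take expectations term by term. By (10),

$$\mathbb Ef(X)\ge f(x_{k+1})+\tfrac12\operatorname{tr}\Sigma_k',\qquad\mathbb Ef(x^*+\xi)\le\tfrac12\operatorname{tr}\Sigma''+\tfrac12\tau\rho^2.$$

By (Stein), (3) and $\nabla^2f\preceq\eta\nabla^2U_k$,

$$\mathbb E\langle\nabla f(X),\sqrt s\,\zeta e\rangle=s\,e^\top\mathbb E[\nabla^2f(X)]\,e\le11\eta.$$

With $g=\mathbb E\nabla f(X)$, it follows that

$$f(x_{k+1})\le\langle g,x_{k+1}-x^*\rangle+\tfrac12\tau\rho^2+11\eta.$$

Finally, $g-v_k=\eta\nabla_y\mathcal E_k(x_{k+1},\Sigma_k')$. By (3) and (12),

$$\|g-v_k\|\le\frac{\eta}{\rho\sqrt\Lambda}=\sqrt{\frac{\eta(1+\lambda)}\Lambda}\le\frac1{30}.$$

Lemma C.1 now bounds the total additive error by $\frac2{30}+\frac1{1200}+\frac{11}{100}<\frac15$. ∎

**Proof of Theorem 3.3.** *One run.* The definition of $v_k$ gives

$$\|v_k\|^2+K\langle v_k,w_k\rangle^2=\lambda\|v_k\|_{P_k^{-1}}^2=\lambda r_k^2.$$

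By Lemma C.1 and the Cauchy–Schwarz inequality,

$$\sum_k\|v_k\|^2\le4\lambda,\qquad\sum_k|\langle v_k,w_k\rangle|\le2\sqrt\lambda.$$

Expand $\|z_{k+1}-x^*\|^2$, telescope, and use $\|x^*\|^2\le2$. This yields

$$\sum_k\langle v_k,z_k-x^*\rangle\le\frac{\sqrt\lambda}2\|x^*\|^2+\frac1{2\sqrt\lambda}\sum_k\|v_k\|^2\le3\sqrt\lambda.$$

We also have

$$\langle v_k,x_{k+1}-x^*\rangle=-r_k^2-\langle v_k,w_k\rangle+\langle v_k,z_k-x^*\rangle.$$

Averaging Lemma C.2 therefore gives

$$f(\bar x)\le\frac{5\sqrt\lambda}K+\frac15=\frac18+\frac15<\frac12.$$

By Lemmas 3.2 and C.1, the number of calls is

$$\mathcal O(K\log\Lambda+\eta^{-1}\log^2\Lambda)=\mathcal O(\tau^{1/3}\log^3\tau).$$

*Restarts.* Suppose a run starts at $x'$ with gap at most $\Delta'>\varepsilon$. Apply the above to

$$x\mapsto\big(f(x'+\sqrt{\Delta'/\mu}\,x)-f^*\big)/\Delta'.$$

This function satisfies (4), and its stochastic gradients have variance at most $\sigma^2/(\mu\varepsilon)$. Each run halves $\Delta'$, which gives the stated $E$.

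*Sampling error.* Every queried covariance satisfies $\Sigma\preceq\Gamma_k\preceq\eta I$. An estimate is thus accurate whenever the Euclidean error of $\widehat G$ is at most $10^{-5}\sqrt\eta/\Lambda$. By Lemma 3.1 and Markov's inequality, this fails with conditional probability at most

$$\frac{10^{10}\Lambda^2}{H\eta}\Big(\tau^2\eta+\frac{\sigma^2}{M\mu\varepsilon}\Big)=\mathcal O\Big(\frac{\tau^4}H\Big(1+\frac{\sigma^2}{M\mu\varepsilon}\Big)\Big).$$

For the stated $H$, this is at most $\beta/E$.

Consider the execution in which every inaccurate estimate is replaced by its exact value. It reaches accuracy $\varepsilon$ within $E$ calls. By a union bound, it agrees with the actual execution with probability at least $1-\beta$. ∎

### C.2 Proof for the Convex Case

**Proof of Corollary 3.4.** Move the starting point to $0$ and put $\mu=\varepsilon/R^2$. The server adds the gradient of the regularizer itself.

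(a) The initial gap is at most $TR^2/2$, so we may assume $\varepsilon\le TR^2/2$. Apply Theorem 3.3 to $f+\frac\mu2\|\cdot\|^2$, with $\tau=TR^2/\varepsilon$, $\Delta=TR^2/2$ and accuracy $\varepsilon/2$. Then

$$f(\hat x)\le f^*+\mu R^2/2+\varepsilon/2=f^*+\varepsilon.$$

(b) We may assume $\varepsilon\le GR$. Put $\nu=\varepsilon/(4G\sqrt d)$ and $f_\nu(x)=\mathbb Ef(x+\nu Z)$. Then $f\le f_\nu\le f+\varepsilon/4$, and

$$\operatorname{tr}\nabla^2f_\nu(x)=\nu^{-1}\mathbb E\langle\nabla f(x+\nu Z),Z\rangle\le\frac{G\sqrt d}\nu=\frac{4G^2d}\varepsilon.$$

Apply Theorem 3.3 to $f_\nu+\frac\mu2\|\cdot\|^2$, with $\tau=4dG^2R^2/\varepsilon^2$, $\Delta=G^2/(2\mu)$ and accuracy $\varepsilon/4$. The total error is at most $\varepsilon$.

To implement a call, broadcast points from $\mathcal N(y,\Sigma+\nu^2I)$, average the recovered gradients, and add $\mu y$. This estimate is unbiased with mean-squared error at most $(G^2+\sigma^2/M)/H$. It replaces Lemma 3.1 in the last part of the preceding proof. ∎

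## D Proofs of the Lower Bounds

Given $f$, set $f_1=0$ and $f_m=\frac M{M-1}f$ for $m\ge2$. Let the strategy always select client 1. These instances satisfy the heterogeneity assumption of [1] with $\delta_1=1/(M-1)$ and $\delta_2=0$. The only information obtained in an epoch is one linear combination of gradients of $f$.

Rescaling changes $\mu$ and $\Delta$ arbitrarily while preserving $\tau$, $L/\mu$ and $\varepsilon/\Delta$. We therefore choose convenient values of $\mu$ and $\Delta$. At least one aggregation is always needed, so we may assume that the claimed bounds exceed a large constant.

### D.1 Proof for Surrogate Methods

We use the conditional structure of Wishart matrices from [20]. The argument distinguishes full rank from deficient rank, a problem also studied in [21].

**Proof of Theorem 3.5.** Let $n=\lfloor c\min\{\tau^{1/3},\sqrt{L/\mu},d\}\rfloor\ge10$, where $c$ is a small universal constant. Under $\mathbb P_m$, for $m\in\{n-1,n\}$, let $W=Y^\top Y$, where $Y$ is an $m\times n$ standard Gaussian matrix. Let $W$ act on the first $n$ coordinates and put

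$$f(x)=\tfrac12x^\top Wx+\tfrac\mu2\|x\|^2-x_1,\qquad\mu=\frac{10^{-6}}n,\qquad\Delta=10^8.$$

It suffices to treat $\varepsilon=100$. Any linear combination of gradients can be simulated by one product with $W$. One more product determines $f(\hat x)$.

*Deficient rank.* Under $\mathbb P_{n-1}$, each of the following events has probability at least $0.98$.

1. $\|W\|\le9n$. This follows from the singular value bound. For small $c$, it implies Assumptions 2.1 and 2.3.

2. $f^*\le-200$. A unit kernel vector $v$ of $W$, taken with a random sign, is uniform on the sphere of $\mathbb R^n$. Thus $v_1^2\ge1/(2500n)$ with probability at least $0.98$, and $f^*\le-v_1^2/(2\mu)$.

3. $f(0)-f^*\le\Delta$. Let $Y'$ consist of $n-2$ rows of $Y$. Each diagonal entry of $(Y'Y'^\top)^{-1}$ has law $1/\chi_3^2$ and mean $1$. By rotational invariance,
$$\mathbb E[f(0)-f^*]=\frac1{2n}\mathbb E\operatorname{tr}(W+\mu I_n)^{-1}\le\frac1{2n}\Big(\frac2\mu+n-2\Big)\le2\cdot10^6.$$
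Markov's inequality gives the claim.

A successful method therefore has $\mathbb P_{n-1}(f(\hat x)\le-100)\ge\frac23\cdot0.94>0.62$.

*Full rank.* Under $\mathbb P_n$, we have $f^*\ge-\frac12(W^{-1})_{11}$, and $(W^{-1})_{11}$ has law $1/\chi_1^2$. Hence

$$\mathbb P_n(f(\hat x)\le-100)\le\mathbb P(\chi_1^2\le1/200)<0.08.$$

The two laws of the transcript must thus be more than $1/2$ apart in total variation.

*Comparison of transcripts.* Suppose there are $k\le n/2$ products. We may assume that the queries $a_1,\dots,a_k$ are orthonormal. Put $W_0=W$ and

$$W_i=W_{i-1}-\frac{W_{i-1}a_ia_i^\top W_{i-1}}{a_i^\top W_{i-1}a_i}.$$

Given the earlier replies, observing $Wa_i$ is equivalent to observing $W_{i-1}a_i$.

Inductively, $W_{i-1}$ is conditionally Wishart on $\{a_1,\dots,a_{i-1}\}^\perp$ with $m-i+1$ degrees of freedom. For the induction step, rotate its Gaussian factor so that the column corresponding to $a_i$ is supported on the first row. This shows that

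$$W_{i-1}a_i=\chi_i^2a_i+\chi_i\xi_i,$$

where $\chi_i^2$ is chi-squared with $m-i+1$ degrees of freedom and $\xi_i$ is an independent standard Gaussian vector on $\{a_1,\dots,a_i\}^\perp$. The remaining rows form $W_i$ and are independent of both.

So only the laws of the $\chi_i^2$ depend on $m$. Let $\psi$ be the digamma function. Taylor's theorem for the log-gamma function and $\psi'(t)\le2/t$ for $t\ge1$ give

$$\mathrm{KL}(\chi_\nu^2\,\|\,\chi_{\nu+1}^2)\le\tfrac18\psi'(\nu/2)\le\frac1{2\nu}.$$

Here $\nu=n-i\ge n/2$. The divergence between the transcripts is therefore at most $k/n\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$, a contradiction. More than $n/2-1$ aggregations are needed. ∎

### D.2 Proof for One-Point Methods

We smooth the classical maximum of shifted linear functions [5, 6]. The usual argument for this function needs bounded queries. We replace it with a count of the pieces that can become active together.

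**Proof of Theorem 3.6.** *The function.* For large $N$, let $b=\lceil\log N\rceil\ge2$. For $y\in\mathbb R^N$, define the convex function

$$\varphi(y)=\min_{t\in\mathbb R}\Big\{t+\frac1{b+1}\sum_j(1+y_j-t)_+^{b+1}\Big\}.$$

At the minimizer, the numbers $p_j=(1+y_j-t)_+^b$ sum to one, and $\nabla\varphi=p$. Therefore $\max_jy_j\le t<\max_jy_j+1$ and

$$\max_jy_j\le\varphi(y)\le\max_jy_j+2.$$

Call $j$ *active* if $p_j>0$. Active coordinates differ by less than one, and deleting inactive coordinates does not change the remaining $p_j$.

Implicit differentiation gives $\nabla^2\varphi=\operatorname{diag}(a)-aa^\top/\sum_ja_j$, where $a_j=b\,p_j^{1-1/b}$. By Hölder's inequality, $\sum_ja_j\le bN^{1/b}\le3b$.

Let $Y$ have independent rows $u_1,\dots,u_N\sim\mathcal N(0,I_d/d)$, and put

$$y_j(x)=\langle u_j,x\rangle-j,\qquad f(x)=\varphi(y(x))+\frac\mu2\|x\|^2,\qquad\mu=\frac1{32N^2}.$$

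Take the largest $N$ with $384\,bN^2\le\tau$. Then $N=\Theta(\sqrt{\tau/\log\tau})$ and $d\ge16N$. With probability at least $1-2e^{-N/2}$, all singular values of $Y$ lie in $[1/2,2]$.

On this event, $\operatorname{tr}(\nabla^2f-\mu I)\le12b\le\tau\mu$. Moreover, $f(0)\le1$ and

$$f(x)\ge-\frac{2\|x\|}{\sqrt N}-N+\frac\mu2\|x\|^2\ge-65N,$$

so $\Delta=66N$ is valid. There is also an $x$ with $Yx=-8N\mathbf 1$ and $\|x\|^2\le256N^3$, which gives $f^*\le1-4N$.

If some $\langle u_j,\hat x\rangle\ge0$, then $f(\hat x)\ge-N>f^*+\varepsilon$. A successful method must therefore satisfy

$$\mathbb P\big(\langle u_j,\hat x\rangle<0\text{ for all }j\big)\ge\tfrac12.\tag{13}$$

*Patterns.* Fix the method's internal randomness, and suppose it makes $k$ gradient queries. A *pattern* is a sequence $\mathbf J=(J_1,\dots,J_k)$ of disjoint subsets of $\{1,\dots,N\}$ with $J_1\ne\emptyset$. Write $|\mathbf J|=\sum_i|J_i|$.

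For a fixed pattern, simulate the method by answering query $i$ using only the pieces in $J_1\cup\dots\cup J_i$. The simulated query $x_i$ depends only on the vectors indexed by $J_1\cup\dots\cup J_{i-1}$. Let $A_{\mathbf J}$ be the event that, for every $i$, the values $y_j(x_i)$ with $j\in J_i$ differ pairwise by less than one.

In the actual execution, let $J_i$ contain the pieces that first become active at query $i$. The simulation for this pattern agrees with the actual execution, and $A_{\mathbf J}$ holds.

*Counting.* Fix $J_1,\dots,J_{i-1}$ and condition on their vectors. For the remaining $j$, the values $y_j(x_i)$ are independent with laws $\mathcal N(-j,s^2)$, where $s\ge0$ is common to all of them. An open interval of length two contains at most two integers. Hence, for every real $t$,

$$\sum_j\mathbb P(|y_j(x_i)-t|<1)\le2.$$

For a nonempty $J_i$, choose one of its members and condition on that member's value $t$. Summing over the other members gives

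$$\begin{aligned}&\sum_{J_i}2^{|J_i|}\,\mathbb P(\text{the values in }J_i\text{ differ pairwise by less than one})\\&\qquad\le1+2N\sup_t\prod_j\big(1+2\,\mathbb P(|y_j(x_i)-t|<1)\big)\le1+2Ne^4\le111N.\end{aligned}$$

Applying this for $i=k,k-1,\dots,1$ yields

$$\sum_{\mathbf J}2^{|\mathbf J|}\,\mathbb P(A_{\mathbf J})\le(111N)^k.$$

For a fixed pattern, the other $N-|\mathbf J|$ vectors are independent of the event $A_{\mathbf J}$ and the simulated output. They all have negative inner product with that output with conditional probability at most $2^{-(N-|\mathbf J|)}$. A union bound over patterns shows that the probability in (13) is at most $2^{-N}(111N)^k$. Consequently,

$$k\ge\frac{N-1}{\log_2(111N)}=\Omega\Big(\frac{\sqrt\tau}{\log^{3/2}\tau}\Big).$$

∎
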